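\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Sparse Multiple Kernel Learning:\\ How Long Support Identification Takes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse multiple kernel learning selects a few kernels from a large dictionary.
Under a qualification condition, forward-backward splitting finds the selected kernels in finitely many iterations.
Existing bounds on this number involve quantities that depend on the unknown solution and can be arbitrarily bad.
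We prove a priori bounds for Gaussian dictionaries, assuming no qualification, incoherence or restricted injectivity condition.
If the outputs are noisy and the inputs are well spread, the exact support is found with high probability within $M^{O(\log\log M)}$ iterations, where $M$ bounds the parameters of the problem.
The bound is polynomial when the bandwidths are $1/\mathrm{polylog}\,M$ apart.
If instead the $G$ bandwidths are random and an intercept is fitted, then for every bounded data set $\lambda^{-O(1)}G^{O(\log(1/\lambda)/\log\log(1/\lambda))}$ iterations suffice, where $\lambda$ is the regularization parameter, and only polylogarithmically many kernels are selected.
This second bound does not depend on the sample size or the input dimension, and we show that its exponent has the optimal order.
\end{abstract}

\section{Introduction}

A kernel method estimates a function from examples $(x_1,y_1),\dots,(x_m,y_m)\in\R^p\times\R$ by fitting a linear model in a feature space.
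The result depends heavily on the feature map.
Multiple kernel learning lets the data choose among several candidates \cite{BLJ04,MP05}, and the list of those retained is often as useful as the predictor itself.

\smallskip
\noindent\textbf{Sparse Multiple Kernel Learning}.
For $g\in[G]:=\{1,\dots,G\}$, let $\Phi_g$ map $\R^p$ into the unit ball of a Hilbert space $H_g$.
Let $\Pi$ be either the identity of $\R^m$ or the centering matrix $I-\mathbf 1\mathbf 1^\top/m$.
The second choice amounts to fitting an unpenalized intercept.
We write $|\cdot|$ for Euclidean norms and set
\[
y=m^{-1/2}(y_i)_{i=1}^m,\qquad X_gw_g=m^{-1/2}\,\Pi\big(\langle\Phi_g(x_i),w_g\rangle\big)_{i=1}^m,\qquad Xw=\sum_gX_gw_g,\qquad K_g=X_gX_g^*.
\]
Thus $\|K_g\|\le1$ and $\|X\|^2\le G$. Given $\lambda\in\,]0,1]$, the problem is
\begin{equation}\label{MKL}\tag{MKL}
\min_{w\in H_1\times\dots\times H_G}\ F(w):=\lambda\sum_{g=1}^G\|w_g\|+\frac12|Xw-y|^2 .
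\end{equation}

\begin{example}[Gaussian dictionaries]\label{ex}
Split the coordinates into $d$ blocks, $x=(x^1,\dots,x^d)$, and for $t\in[0,+\infty[^d$ let
\[
k_t(x,x')=\exp\Big(-\sum_{j=1}^dt^j|x^j-x'^j|^2\Big),\qquad K(t)=\frac1m\,\Pi\big(k_t(x_i,x_{i'})\big)_{i,i'}\Pi .
\]
A Gaussian dictionary is given by bandwidth parameters $t_1,\dots,t_G$, with $K_g=K(t_g)$.
It is about as far from incoherent as possible.
For distinct inputs and positive parameters all the $X_g$ have the same range, and in fixed dimension the Gram matrices have eigenvalues smaller than any power of $1/m$.
\end{example}

\noindent\textbf{The Iterative Kernel Thresholding Algorithm}.
Forward-backward splitting applied to \eqref{MKL} reads
\begin{equation}\label{IKTA}\tag{IKTA}
w^0=0,\qquad w^{n+1}_g=\mathcal G_{\lambda\tau}\big(w_g^n+\tau X_g^*(y-Xw^n)\big),\qquad \mathcal G_{\mu}(u)=(1-\mu/\|u\|)_+\,u .
\end{equation}
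It can be run with the matrices $K_g$ alone \cite{MRSVV10}.
Throughout, the step size is any $\tau\in[1/G,1/\|X\|^2]$.
The iterates converge to a solution $\bar w$.
Writing $\supp(w)=\{g:w_g\ne0\}$, we define the \emph{identification time}
\[
N:=\inf\{n_0:\ \supp(w^n)=\supp(\bar w)\text{ for all }n\ge n_0\}.
\]
Garrigos, Rosasco and Villa \cite{GRV18} proved that $N<+\infty$ under the qualification condition
\begin{equation}\label{QC}\tag{QC}
\|X_g^*(X\bar w-y)\|<\lambda\quad\text{for all }g\notin\supp(\bar w).
\end{equation}
They then ran the algorithm on Gaussian dictionaries with noisy outputs and random bandwidths, and warned that such conditions may fail in practice.
This leaves two questions.
Does \eqref{QC} hold in models of this kind?
If it does, is $N$ small enough to be reached?
We answer both, and show that either source of randomness can be used alone.

\section{Main results}

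We begin with a deterministic statement, valid for all dictionaries.
Let $r^h$ be the optimal residual $y-Xw$ of \eqref{MKL} \emph{after kernel $h$ has been deleted}, and let $\bar r$ be the optimal residual of the full problem.
We call
\[
\gamma:=\min_{h\in[G]}\big|\langle r^h,K_hr^h\rangle-\lambda^2\big|
\]
the \emph{deletion margin}. For $c\in\R^G$ we write $K_c=\sum_gc_gK_g$.

\begin{proposition}\label{P:margin}
Suppose that $|y|\le B$ with $B\ge1$, and that $\gamma>0$. Let $N_\gamma=\lceil 8G^2B^6/(\lambda\gamma)^2\rceil$. Then:
\begin{enumerate}
\item[(i)] \eqref{MKL} has a unique solution, and \eqref{QC} holds;
\item[(ii)] $N\le N_\gamma$;
\item[(iii)] $F(w^n)-\min F$ is at least halved every $N_\gamma^2$ iterations;
\item[(iv)] $|K_c\bar r|\ge\gamma\lambda^2B^{-3}\|c\|_1$ for every $c$ supported in $\supp(\bar w)$.
\end{enumerate}
\end{proposition}

No small eigenvalue of a Gram matrix appears here, so the whole difficulty is to bound $\gamma$ from below.
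For $A\ge16$ we set
\[
\kappa(A):=\log A/\log\log A .
\]

Our first main result concerns a fixed dictionary and fixed inputs. Only the outputs are random, as follows.
\begin{itemize}
\item[(H)] $y=y^\circ+\sigma\xi/\sqrt m$, where $\xi$ is standard Gaussian, $|y^\circ|\le1$, $\sigma\le1$, and $m,\ G,\ 1/\lambda,\ 1/\sigma\le M$.
\end{itemize}
The signal $y^\circ$ is arbitrary. In particular, it need not have a sparse representation.

\begin{theorem}[Noisy outputs]\label{T:noise}
Fix $0<a<b$ and a cube $Q$ in the unit ball of $\R^p$.
There are $C,M_0$, depending only on $a,b,p,Q$, with the following property.
Let $M\ge M_0$ and assume {\rm(H)}.
Consider a Gaussian dictionary with $d=1$, with or without intercept, whose parameters $t_g\in[a,b]$ are at mutual distance at least $\Delta\in[1/M,1]$.
Suppose that $|x_i|\le1$ for all $i$, and that every point of $Q$ is within $(\log M)^{-3}$ of some $x_i\in Q$.
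Then, with probability at least $1-1/M$, the solution is unique, \eqref{QC} holds, and
\[
N\le\min\big\{M^{C\log\log M},\ M^C\Delta^{-C\kappa(M)}\big\}.
\]
The same bound holds for the number of iterations needed to halve $F(w^n)-\min F$.
\end{theorem}

The bound is polynomial in $M$ as soon as $\Delta\ge(\log M)^{-O(1)}$.
For independent inputs whose density is bounded below on $Q$, the covering hypothesis holds with probability at least $1-1/M$ when $m\ge(\log M)^{3p+2}$ and $M$ is large.

Our second main result assumes nothing about the data except boundedness.
It therefore covers noiseless outputs and binary labels.

\begin{theorem}[Arbitrary data]\label{T:random}
Consider a Gaussian dictionary with intercept, where $t_1,\dots,t_G\in[0,b]^d$, $G\ge2$, are independent with densities bounded by $D$.
Fix any data, in any dimension, with $|x_i|\le1$ and $|y|\le1$.
Let $\lambda\le1/16$ and $\beta\in\,]0,1[$.
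With probability at least $1-\beta$, the solution is unique, \eqref{QC} holds,
\[
N\le\lambda^{-C}(G/\beta)^{C\kappa(1/\lambda)},\qquad\text{and}\qquad|\supp(\bar w)|\le\big(C\log(1/\lambda)\log(G/\beta)\big)^d,
\]
where $C$ depends only on $b,d,D$.
\end{theorem}

Letting $\beta\to0$ shows that \eqref{QC} holds almost surely.
For fixed $\beta$, the bound on $N$ is polynomial when $G$ is polylogarithmic in $1/\lambda$.
For larger $G$ it is only quasi-polynomial, and this is the true behaviour of the algorithm.

\begin{theorem}[Matching lower bound]\label{T:lower}
Let $d=1$, fit an intercept, and let the $t_g$ be independent and uniform on $[a,b]$, where $0\le a<b$.
There are $c,C,\lambda_0>0$, depending only on $a,b$, such that the following holds for $\lambda\le\lambda_0$ and $G\ge\log^C(1/\lambda)$.
For some deterministic data set with $m=p\le1/\lambda$, $|x_i|\le1$ and $|y|\le1$,
\[
\PP\big(N\ge G^{\,c\,\kappa(1/\lambda)}\big)\ge1/2 .
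\]
\end{theorem}

In this range, the worst-case median of $\log N$ therefore has exact order $\log G\cdot\log(1/\lambda)/\log\log(1/\lambda)$.

\smallskip
\noindent\textbf{Relation with previous works:}
Finite identification is established in \cite{LFP17} for partly smooth regularizers, and in \cite{GRV18} for \eqref{MKL}.
Without qualification, an enlarged support is identified \cite{FMP18,GRV18}; see \cite{DLLY26} for degenerate primal-dual problems.
Explicit identification times are given in \cite{LFP17,NSH19,GRV20}.
They depend on the slack of the inactive constraints at the solution, and \cite{NSH19} also needs strong convexity, which fails in Example~\ref{ex}.
Linear convergence for the group lasso follows from an error bound with an unspecified constant \cite{Tse10}.
Stability of the support for almost every $y$ is studied in \cite{VDFPD17}, without a quantitative margin.
For the number of selected kernels, the classical general bounds are $m+2$ and $m+1$ \cite{MP05,AMP05}.

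Theorem~\ref{T:noise} is a smoothed analysis.
Earlier analyses of this type perturb the entries of the matrix \cite{ST03,LS18} or add a random quadratic term \cite{CC26}, and such perturbations improve the conditioning.
Here $X$ is left untouched, and only the $m$ outputs are perturbed.
We know of no earlier a priori bound on $N$ for Gaussian dictionaries.

Several ingredients have a history.
Freezing all the random parameters but one is the idea of the isolation lemma \cite{MVV87}.
Lemma~\ref{L:cartan} is a Cartan-type estimate, and counting the zeros of a dual certificate by complex analysis is the method used in \cite{PW20} for mixture models.
A change of variables in random weights is used in \cite{Jia26} to bound the number of atoms of a mixture estimator.
Lemma~\ref{L:shift} is a volume argument in a similar spirit, but it controls a prescribed part of the support, whatever the rest of the dictionary is.

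\section{Discussion on the results}

\noindent\textbf{What can go wrong}.
In both of our models, a failure of \eqref{QC} is improbable.
A wrong support at the end of a run then has two likely causes.
One is that $\supp(\bar w)$ differs from the support that generated the data, a statistical question which we do not treat.
The other is that the run was too short.
In the example behind Theorem~\ref{T:lower}, \eqref{QC} holds and the solution uses polylogarithmically many kernels.
Yet the iterate still uses at least $c\sqrt G$ kernels after $G^{c\kappa(1/\lambda)}$ steps.

\smallskip
\noindent\textbf{A remedy}.
If a small change of the estimator is acceptable, polynomial time can be enforced for any dictionary.
Multiply the $K_g$ by independent factors, uniform on $[1-\varepsilon,1]$.
Since $r^h$ does not depend on the $h$-th factor, $\PP(\gamma\le\delta)\le4G\delta/(\varepsilon\lambda^2)$ for $\delta\le\lambda^2/2$, and Proposition~\ref{P:margin} applies.

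\smallskip
\noindent\textbf{Limitations}.
We do not know whether the factor $\log\log M$ in Theorem~\ref{T:noise} can be removed for fine grids.
That theorem treats one bandwidth parameter and a fixed input dimension, whereas the example of Theorem~\ref{T:lower} is high dimensional.
The constants are not optimized, and we report no numerical experiments.

\section{Proofs}

The letters $C,c$ denote positive constants which may change from line to line and depend only on the parameters fixed in the statement being proved.
We often use that $s\le C\kappa(M)$ implies $C^s(2s+2)!\le M^{C}$, and that $n!\le C^nM^C$ implies $n\le C\kappa(M)$.

Let $\eta_g(r)=\langle r,K_gr\rangle=\|X_g^*r\|^2$ and $\mathcal D(r)=\frac12|y|^2-\frac12|y-r|^2$. Expanding the square gives, for all $w$ and $r$,
\begin{equation}\label{E:gap}
F(w)=\mathcal D(r)+\frac12|Xw-y+r|^2+\sum_g\big(\lambda\|w_g\|-\langle X_g^*r,w_g\rangle\big).
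\end{equation}
Let $r$ be the projection of $y$ onto the convex set $\mathcal C=\{r:\eta_g(r)\le\lambda^2\text{ for all }g\}$.
Since $0$ is strictly feasible, $|r|\le|y|$ and there are multipliers $\theta$ with
\begin{equation}\label{E:kkt}
\theta\ge0,\qquad y=r+K_\theta r,\qquad\theta_g=0\ \text{ if }\ \eta_g(r)<\lambda^2 .
\end{equation}
By \eqref{E:gap}, $\min F=\mathcal D(r)$ and $r=\bar r$.
Moreover, the solutions of \eqref{MKL} are exactly the vectors $(\theta_gX_g^*r)_g$ with $\theta$ as in \eqref{E:kkt}.
They satisfy
\begin{equation}\label{E:theta}
\lambda^2\|\theta\|_1=\langle r,y-r\rangle\le|y|^2/4 .
\end{equation}
All this applies to sub-dictionaries as well.

Finally, let $e_n=F(w^n)-\min F$.
By \cite[Theorem 3.1]{BT09}, $(e_n)$ is nonincreasing and $e_{n+n'}\le\|w^n-\bar w\|^2/(2\tau n')$.
Since $\tau\ge1/G$ and $\lambda\|\bar w\|\le F(0)$, we get
\begin{equation}\label{E:rate}
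e_{n+n'}\le\frac{G\|w^n-\bar w\|^2}{2n'},\qquad e_n\le\frac{G|y|^4}{8\lambda^2n}.
\end{equation}

\subsection{Proof of Proposition \ref{P:margin}}

Note that $\gamma\le B^2$. Let $S=\{h:\eta_h(r^h)\ge\lambda^2+\gamma\}$ and $\gamma'=\gamma/(2\lambda)$.

If $h\notin S$, then $\eta_h(r^h)\le\lambda^2-\gamma$. Hence $r^h\in\mathcal C$, so $r^h=\bar r$ and
\begin{equation}\label{E:inactive}
\|X_h^*\bar r\|\le\lambda-\gamma' .
\end{equation}
If $h\in S$, then $\gamma\le\eta_h(r^h)-\eta_h(\bar r)\le2B|r^h-\bar r|$.
As $r^h$ is the projection of $y$ onto a convex set containing $\bar r$, we have $\mathcal D(r^h)-\mathcal D(\bar r)\ge\frac12|r^h-\bar r|^2$. Therefore
\begin{equation}\label{E:active}
w_h=0\ \Longrightarrow\ F(w)\ge\mathcal D(r^h)\ge\min F+\gamma^2/(8B^2).
\end{equation}
By \eqref{E:inactive} and \eqref{E:active}, every solution has support $S$ and satisfies \eqref{QC}.

\emph{Proof of (iv) and (i).}
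Let $\theta$ be the multiplier of $\bar w$, and let $c$ be supported in $S$ with $\|c\|_1=1$.
After a change of sign, the positive entries of $c$ sum to at least $1/2$.
Let $u=\min_{c_g>0}\theta_g/c_g$, so that $u\le2\|\theta\|_1\le B^2/(2\lambda^2)$.
The vector $w=((\theta_g-uc_g)X_g^*\bar r)_g$ has a zero block in $S$, and \eqref{E:gap} gives $F(w)-\min F=\frac12u^2|K_c\bar r|^2$.
Now \eqref{E:active} yields (iv).
It follows that the multiplier in \eqref{E:kkt} is unique, which completes (i).

\emph{Proof of (ii).}
For $n\ge N_\gamma-1$, \eqref{E:rate} gives $e_n\le\gamma^2/(32GB^2)\le\gamma'^2/(8G)$.
By \eqref{E:active}, $S\subset\supp(w^n)$.
For $h\notin S$, \eqref{E:gap} and \eqref{E:inactive} give $\|w_h^n\|\le e_n/\gamma'\le\tau\gamma'/8$ and $|y-Xw^n-\bar r|\le\sqrt{2e_n}\le\gamma'/2$.
Thus $\|w^n_h+\tau X_h^*(y-Xw^n)\|<\lambda\tau$, and $w_h^{n+1}=0$.

\emph{Proof of (iii).}
Let $w=w^n$, $e=e_n\le B^2/2$ and $\Lambda=B^3/(\lambda\gamma)\ge1$.
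Set $\theta'_g=\|w_g\|/\lambda$ on $S$ and $\theta'_g=0$ elsewhere, so that $\|\theta'\|_1\le B^2/(2\lambda^2)$.
Let $v_g=w_g-\theta_g'X_g^*\bar r$.
For $g\in S$ we have $\|v_g\|^2=2\theta'_g(\lambda\|w_g\|-\langle X_g^*\bar r,w_g\rangle)$.
By \eqref{E:gap}, \eqref{E:inactive} and the Cauchy--Schwarz inequality,
\[
\sum_g\|v_g\|\le B\sqrt e/\lambda+e/\gamma'\le3\Lambda\sqrt e,\qquad|K_{\theta'-\theta}\bar r|\le\sqrt{2e}+\sum_g\|v_g\|\le5\Lambda\sqrt e .
\]
With (iv), this gives $\|w-\bar w\|\le\sum_g\|v_g\|+\lambda\|\theta'-\theta\|_1\le8\Lambda^2\sqrt e$.
Then \eqref{E:rate} gives $e_{n+n'}\le32G\Lambda^4e_n/n'$, which is at most $e_n/2$ for $n'=N_\gamma^2$.\qed

\subsection{Two analytic estimates}

\begin{lemma}\label{L:cartan}
Let $R\ge1$ and $A\ge16$.
Let $f$ be entire on $\CC^d$ with $|f(z)|\le Ae^{R|z|^2}$, and suppose that $|f(z_0)|\ge1/A$ for some $z_0\in\CC^d$ with $|z_0|\le R$.
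There is $C=C(R,d)$ such that, for all $\rho\in\,]0,1]$,
\[
\mathrm{vol}\big\{z\in\R^d:\ |z|\le R,\ |f(z)|<A^{-C}\rho^{C\kappa(A)}\big\}\le\rho .
\]
\end{lemma}

\begin{proof}
First let $d=1$.
We have $|f|\le A^C$ on the disc of centre $z_0$ and radius $16R\sqrt{\log A}$.
By Jensen's formula, $f$ has $n\le C\kappa(A)$ zeros $z_1,\dots,z_n$ in the disc $|z-z_0|\le4R$, counted with multiplicity.
Write $f(z)=\psi(z)\prod_{j}(z-z_j)$.
The maximum principle gives $|\psi|\le A^C$ for $|z-z_0|\le5R$, while $|\psi(z_0)|\ge A^{-1}(4R)^{-n}\ge A^{-C}$.
Harnack's inequality, applied to $\log(A^C/|\psi|)$, gives $|\psi|\ge A^{-C}$ for $|z-z_0|\le2R$.
So $|f|\ge A^{-C}(\rho/(2n+2))^n$ on $[-R,R]$, outside a set of length at most $\rho$.
As $(2n+2)^n\le A^C$, the claim follows.

For $d>1$, write $z_0=u+iv$ with $u,v$ real.
The case $d=1$, applied to $\zeta\mapsto f(u+\zeta v)$, provides a real point $z'$ with $|z'|\le C$ and $|f(z')|\ge A^{-C}$.
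Apply the case $d=1$ again on every real line through $z'$, with $\rho/C$ in place of $\rho$, and integrate in polar coordinates.
\end{proof}

The next lemma takes the place of restricted injectivity.
Although the ranges of the $X_g$ coincide, the vectors $K(t_g)r$ are quantitatively independent for every relevant $r$.

\begin{lemma}\label{L:indep}
Let the inputs be as in Theorem~\ref{T:noise}, fix $C_0>0$, and let $M$ be large.
Let $t,t_1,\dots,t_s\in[a,b]$ be distinct, with $0\le s\le C_0\kappa(M)$.
If $|r|\le M$ and $\langle r,K(t)r\rangle\ge M^{-3}$, then
\[
\dist\big(K(t)r,\ \spn\{K(t_j)r\}_{j\le s}\big)\ge M^{-C}\prod_{j=1}^s|t-t_j| .
\]
\end{lemma}

\begin{proof}
We may replace $r$ by $\Pi r$.
Put $t_{s+1}=t$, and let $c_1,\dots,c_{s+1}$ be real with $c_{s+1}=1$.
We must bound $|\sum_jc_jK(t_j)r|$ from below.

\emph{Step 1: normalization.}
Let $\alpha_j=1/(4t_j)$ and define the functional $\Lambda\varphi=\sum_jc_j(\alpha_j/\pi)^{p/2}\varphi(\alpha_j)$.
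With $E(v)=\Lambda(\alpha\mapsto e^{-\alpha v})$, the Fourier transform of a Gaussian gives
\[
L(x):=\sum_jc_je^{-t_j\,x\cdot x}=\Lambda\big(\alpha\mapsto(\pi/\alpha)^{p/2}e^{-x\cdot x/(4\alpha)}\big)=\int_{\R^p}e^{i\omega\cdot x}E(|\omega|^2)\,d\omega .
\]
Let $\varrho=\max_{0\le l\le s}|\Lambda(\alpha^l)|$ and $P_j(\alpha)=\prod_{l\le j}(\alpha-\alpha_l)$.
Then $|\Lambda P_j|\le C^s\varrho$ for $0\le j\le s$.
Since $\Lambda P_s=(\alpha_{s+1}/\pi)^{p/2}P_s(\alpha_{s+1})$, we get $\varrho\ge M^{-C}\prod_j|t-t_j|$.
After dividing the $c_j$ by $\varrho$, it remains to prove that $|\sum_jc_jK(t_j)r|\ge M^{-C}$ when $\varrho=1$.

Newton's interpolation formula gives $\Lambda\varphi=\sum_{j=0}^s(\Lambda P_j)\,\varphi[\alpha_1,\dots,\alpha_{j+1}]$.
Express the divided differences by Cauchy's formula on a fixed contour $\Gamma$ in the right half-plane, surrounding $[1/(4b),1/(4a)]$.
We obtain $|\Lambda\varphi|\le M^C\max_\Gamma|\varphi|$ for $\varphi$ holomorphic in that half-plane.
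Hence, for complex arguments,
\[
|L(z)|\le M^Ce^{C|z|^2},\qquad|E(v)|\le M^Ce^{C|v|}.
\]
Also $|E^{(l)}(0)|=1$ for some $l\le s$, so $|E|\ge1/s!\ge M^{-C}$ somewhere on the unit circle.

\emph{Step 2: the spectrum of $r$.}
Let $\hat r(\omega)=m^{-1/2}\sum_{l}r_le^{-i\omega\cdot x_l}$, so that $|\hat r(\omega)|\le Me^{|\omega|}$.
Let $\mu$ be the maximum of $|\hat r|$ on the complex unit ball.
The homogeneous Taylor term of $\hat r$ of degree $j$ is bounded by $\min(\mu,M/j!)\,|\omega|^j$.
The quantity $\langle r,K(t)r\rangle^{1/2}$ is the $L^2$ norm of $\hat r$ under the law $\mathcal N(0,2tI)$.
Under that law, $|\omega|^j$ has $L^2$ norm at most $(Cj)^{j/2}$. So, for every $J\ge1$,
\[
M^{-3/2}\le\mu\sum_{j<J}(Cj)^{j/2}+M\sum_{j\ge J}(Cj)^{j/2}/j! .
\]
For $J$ a large multiple of $\kappa(M)$, the last term is at most $M^{-2}$ and the first is at most $\mu M^C$.
Thus $\mu\ge M^{-C}$.

\emph{Step 3: removing the signs.}
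The exponential sum $E$ has at most $s+1$ terms, so it changes sign at no more than $s$ points $v_j>0$. Let
\[
q(v)=\pm v\prod_j\frac{v-v_j}{1+v_j},
\]
with the sign chosen so that $qE\ge0$ on $[0,+\infty[$.
Then $q(0)=0$, $|q(-1)|=1$, and the coefficients of $q$ have $\ell^1$ norm at most $1$.
In particular $|q(v)|\le(s+1)!\,e^{|v|}$.
Lemma~\ref{L:cartan} therefore applies, with $A=M^C$ and a small constant $\rho$, to each of $\hat r(\omega)$, $E(\omega\cdot\omega)$ and $q(\omega\cdot\omega)$.
On at least half of the real unit ball, all three have modulus at least $M^{-C}$.

Set $f(x)=m^{-1/2}\sum_lr_lL(x-x_l)-f_0$.
Here $f_0=0$ if $\Pi=I$, and otherwise $f_0$ is the constant that makes $\sum_lf(x_l)=0$.
Then $\sum_jc_jK(t_j)r=m^{-1/2}(f(x_l))_l$ and $|f(z)|\le M^Ce^{C|z|^2}$.
Let $\nabla^2$ be the Laplacian. Since $q(0)=0$,
\[
m^{-1/2}\sum_lr_l\,\big(q(-\nabla^2)f\big)(x_l)=\int_{\R^p}q(|\omega|^2)E(|\omega|^2)\,|\hat r(\omega)|^2d\omega\ge M^{-C}.
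\]
The operator $q(-\nabla^2)$ has order at most $2s+2$.
By Cauchy's inequalities, $|f|\ge M^{-C}$ at some complex point of norm at most $1+\sqrt p$.
Lemma~\ref{L:cartan} now gives $\mu':=\max_Q|f|\ge M^{-C}$.

\emph{Step 4: sampling.}
On the unit ball, $f$ is within $\mu'/4$ of its Taylor polynomial of degree $\lceil C\log M\rceil$.
By Markov's polynomial inequality, this polynomial is $C\mu'\log^2M$-Lipschitz on $Q$.
Take $x_l\in Q$ within $(\log M)^{-3}$ of a point of $Q$ where $|f|=\mu'$.
For large $M$ we get $|f(x_l)|\ge\mu'/4$.
Since $m\le M$, this proves the lemma.
\end{proof}

\subsection{Two effects of the noise}

In this subsection the kernels are arbitrary, (H) holds and $M$ is large.
Fix a sub-dictionary, and let $r(y)$ be the projection of $y$ onto the corresponding set $\mathcal C$.
The multipliers \eqref{E:kkt} form a polytope, and we let $\theta(y)$ be its lexicographically smallest point.
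This point is a vertex, so the vectors $K_gr(y)$, $g\in S(y):=\supp\theta(y)$, are linearly independent.
The maps $r$ and $\theta$ are semialgebraic.
By \eqref{E:theta}, $\|\theta(y)\|_1\le M^4/4$ when $|y|\le M$.

The first effect is that nearly dependent kernels are rarely selected together.

\begin{lemma}\label{L:shift}
Let $S_0$ be a set of indices, $\delta>0$, and $W\subset\R^{S_0}$ a subspace of dimension $n$.
Suppose that $\sum_gc_g=0$ and $\|K_c\|\le\delta\|c\|_1$ for all $c\in W$. Then
\[
\PP\big(|y|\le M,\ S_0\subset S(y)\big)\le2(M^{10}\delta)^n .
\]
\end{lemma}

\begin{proof}
Let $Y\subset\R^m$ be this event. We construct many disjoint copies of $Y$ of comparable probability.
Let $\mathcal N$ be a maximal $M^4$-separated subset of the ball of radius $M^{-6}/\delta$ in $(W,\|\cdot\|_1)$.
Comparing volumes gives $|\mathcal N|\ge(M^{10}\delta)^{-n}$.
For $c\in\mathcal N$ define
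\[
\Psi_c(y)=y+K_c\,r(y).
\]
Since $\|K_c\|\le M^{-6}$ and $r$ is nonexpansive, $\Psi_c$ is injective and has Jacobian at least $(1-M^{-6})^m$ almost everywhere.
It moves points of $Y$ by at most $M^{-5}$.
As $m/\sigma^2\le M^3$, this changes the logarithm of the density of $y$ by at most $3/M$.
By the area formula, $\PP(y\in\Psi_c(Y))\ge\PP(y\in Y)/2$.
It remains to show that the sets $\Psi_c(Y)$ are disjoint.

Suppose that $\Psi_c(y)=\Psi_{c'}(y')=z$ with $y,y'\in Y$, and write $r,\theta,r',\theta'$ for the associated residuals and multipliers.
The function $u\mapsto|u-z|^2+\langle u,K_cu\rangle$ is strictly convex, and its gradient at $r$ is $-2(y-r)$.
So $r$ is its unique minimizer on $\mathcal C$.
The constraints in $S_0$ are active at both $r$ and $r'$, and $\sum_gc_g=0$, so $\langle u,K_cu\rangle$ vanishes at both points.
If $r\ne r'$, we get $|r-z|<|r'-z|$, and by symmetry the reverse inequality. Hence $r=r'$.

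Now $v=\theta+c-\theta'-c'$ satisfies $K_vr=0$, and is supported on constraints active at $r$.
For small $\varepsilon>0$, both $\theta-\varepsilon v$ and $\theta'+\varepsilon v$ are nonnegative.
Indeed, $\theta$ and $\theta'$ are positive on $S_0$, and outside $S_0$ these vectors are convex combinations of $\theta$ and $\theta'$.
They are thus multipliers for $y$ and $y'$ respectively.
Lexicographic minimality of both $\theta$ and $\theta'$ forces $v=0$.
Then $\|c-c'\|_1=\|\theta-\theta'\|_1\le M^4/2$, so $c=c'$.
\end{proof}

The second effect is that a kernel which is independent of the selected ones is rarely close to the threshold.

\begin{lemma}\label{L:stein}
For every $h\in[G]$ and $\delta,\nu>0$, writing $r=r(y)$,
\[
\PP\Big(|y|\le M,\ \ |\eta_h(r)-\lambda^2|\le\delta,\ \ \dist\big(K_hr,\spn\{K_gr\}_{g\in S(y)}\big)\ge\nu\Big)\le5M^6\delta/\nu^2 .
\]
\end{lemma}

\begin{proof}
The Jacobian $Dr$ of the projection exists almost everywhere, and is symmetric with $0\preceq Dr\preceq I$.
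Let $v=K_hr$, $\varphi(u)=\delta\arctan((u-\lambda^2)/\delta)$ and $Z(y)=\varphi(\eta_h(r))\,v$.
The field $Z$ is locally Lipschitz, it and its derivative grow at most polynomially, and
\[
\operatorname{div}Z=2\varphi'(\eta_h(r))\,\langle v,Dr\,v\rangle+\varphi(\eta_h(r))\operatorname{tr}(K_hDr).
\]
Gaussian integration by parts gives $\EE\operatorname{div}Z=(\sqrt m/\sigma)\,\EE\langle\xi,Z\rangle$.
We have $|\varphi|\le2\delta$, $\varphi'\ge0$ and $\EE|y|^2\le2$.
Also $2\varphi'(u)\ge1$ when $|u-\lambda^2|\le\delta$. Hence
\begin{equation}\label{E:stein}
\EE\big[\langle v,Dr\,v\rangle\,\mathbf 1\{|\eta_h(r)-\lambda^2|\le\delta\}\big]\le5m\delta/\sigma\le5M^2\delta .
\end{equation}
The sets $\{y:S(y)=S\}$ are semialgebraic, so almost every $y$ is interior to one of them and is a point of differentiability of $r$ and $\theta$.
At such a point, differentiate the relations $y=r+K_\theta r$ and $\eta_g(r)=\lambda^2$, $g\in S$, in the direction $v$.
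With $\dot r=Dr\,v$, this gives
\[
v=(I+K_\theta)\dot r+\sum_{g\in S}\dot\theta_gK_gr,\qquad\langle\dot r,K_gr\rangle=0\quad(g\in S).
\]
On the event of the lemma it follows that $\langle v,\dot r\rangle=\langle\dot r,(I+K_\theta)\dot r\rangle\ge|(I+K_\theta)\dot r|^2/M^4\ge\nu^2/M^4$.
Combine this with \eqref{E:stein}.
\end{proof}

\subsection{Proof of Theorem \ref{T:noise}}

Let $S^h$ be the set $S(y)$ for the sub-dictionary $[G]\setminus\{h\}$. We first show that the selected bandwidths do not cluster.

Let $S_0$ consist of $2n$ indices whose parameters form a set of diameter $\rho$, and let
\[
W=\Big\{c\in\R^{S_0}:\ \sum_gc_g\,t_g^{\,l}=0\ \text{ for }0\le l<n\Big\}.
\]
Then $\dim W=n$.
As $|\partial_t^nk_t|\le4^n$ on the data, Taylor's formula gives $\|K_c\|\le\|c\|_1(4\rho)^n/n!$ on $W$.
Call $S_0$ a \emph{cluster} if $(4\rho)^n/n!\le M^{-16}$.
By Lemma~\ref{L:shift}, the probability that $|y|>M$ or that some $S^h$ contains a cluster is at most
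\[
2M^{-2}+G\sum_{n\ge1}G^{2n}\cdot2M^{-6n}\le3M^{-2}.
\]
Let $\Omega$ be the complementary event.

On $\Omega$, any $2n$ elements of $S^h$ have a diameter $\rho$ with $(4\rho)^n>n!\,M^{-16}$.
Since $\rho\le b$, this forces $s:=|S^h|\le C_0\kappa(M)$.
It also gives $\rho\ge M^{-16/n}/4$.
Let $d_1\le\dots\le d_s$ be the distances from $t_h$ to the $t_g$, $g\in S^h$.
For $j\ge2$, the $j$ nearest parameters have diameter at most $2d_j$, and $\lfloor j/2\rfloor\ge j/3$.
So $d_j\ge M^{-48/j}/8$, and this also holds for $j=1$ because $\Delta\ge1/M$.
Using $\sum_{j\le s}1/j\le C\log\log M$ and $d_j\ge\Delta$, we obtain
\[
\prod_{g\in S^h}|t_h-t_g|\ge\pi_0:=\max\big\{M^{-C\log\log M},\ \Delta^{C_0\kappa(M)}\big\}.
\]

Let $\nu=M^{-C}\pi_0$, with $C$ from Lemma~\ref{L:indep}, and let $\delta=\nu^2M^{-10}\le\lambda^2/2$.
Suppose that $\Omega$ occurs and $|\eta_h(r^h)-\lambda^2|\le\delta$.
Then $\eta_h(r^h)\ge M^{-3}$, so by Lemma~\ref{L:indep} the vector $K_hr^h$ is at distance at least $\nu$ from $\spn\{K_gr^h\}_{g\in S^h}$.
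By Lemma~\ref{L:stein}, this has probability at most $5M^{-4}$ for each $h$.
Thus $|y|\le M$ and $\gamma\ge\delta$ with probability at least $1-3M^{-2}-5M^{-3}\ge1-1/M$.
Proposition~\ref{P:margin} with $B=M$ concludes the proof.\qed

\subsection{Proof of Theorem \ref{T:random}}

Fix $h$ and condition on $(t_g)_{g\ne h}$. This determines $r^h$, and $|r^h|\le1$.
The function $f(t)=\langle r^h,K(t)r^h\rangle-\lambda^2$ extends to an entire function on $\CC^d$, with $|f(t)|\le2e^{4|t|}\le2e^4e^{|t|^2}$.
Because of the centering, $K(0)=0$, so $|f(0)|=\lambda^2$.
Apply Lemma~\ref{L:cartan} with $A=2e^4/\lambda^2$ and $\rho=\beta/((1+D)G)$, and take a union bound over $h$.
With probability at least $1-\beta$,
\[
\gamma\ge\lambda^C(\beta/G)^{C\kappa(1/\lambda)} .
\]
Proposition~\ref{P:margin} with $B=1$ gives uniqueness, \eqref{QC} and the bound on $N$.

For $t\in[0,b]^d$, the matrix $K(t)$ is within $(4b)^n/n!$ of its Taylor polynomial at $0$ of total degree less than $n$.
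This polynomial takes its values in a space of matrices of dimension at most $n^d$.
If $|\supp(\bar w)|>n^d$, there is therefore $c\neq0$ supported in $\supp(\bar w)$ with $\|K_c\|\le\|c\|_1(4b)^n/n!$.
For $n=\lceil C\log(1/\lambda)\log(G/\beta)\rceil$ we have $(4b)^n/n!<\gamma\lambda^2$, which contradicts Proposition~\ref{P:margin}(iv).\qed

\subsection{Proof of Theorem \ref{T:lower}}

Let $\ell=\lfloor c_0\kappa(1/\lambda)\rfloor$, where $c_0$ is a small constant fixed in Step 1.
Taking $\lambda_0$ small and the exponent $C$ of the statement large, we may assume that $\ell\ge32$, that $G^{\ell/8}\ge\lambda^{-7}$, and that $\sqrt G/\ell^6$ is as large as we wish.

\emph{Step 1: a residual with a very flat certificate.}
Let $m=p=(\ell+1)n_1$, with $n_1$ chosen below.
Index the canonical basis as $e_{j,i}$, with $0\le j\le\ell$ and $1\le i\le n_1$, and take the inputs $x_{j,i}=\sqrt{j/(2\ell)}\,e_{j,i}$.
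Their mutual distances are at most $1$.
Given a polynomial $P=\sum_{j=0}^\ell u_jz^j$ vanishing at $z=1$, let $r_{j,i}=\lambda\sqrt m\,u_j/n_1$.
Then $\Pi r=r$ and, with $z=e^{-t/(2\ell)}$,
\[
\lambda^{-2}\langle r,K(t)r\rangle=P^2+V_P,\qquad V_P:=\frac1{n_1}\sum_ju_j^2(1-z^{2j}).
\]
Let $z_0=e^{-b/(2\ell)}$ and change variable to $\zeta=(z-z_0)/(1-z_0)$.
By convexity, $0\le\zeta\le1-t/b$ for $t\in[0,b]$.
Write $\|\cdot\|_*$ for the $\ell^1$ norm of the coefficients of a polynomial in $\zeta$.
This norm is submultiplicative, and $\|z\|_*=1$.

Let $\varepsilon=1/13$. To each polynomial $q(\zeta)$ of degree less than $\ell$ with $\|q\|_*\le\varepsilon$, associate
\[
P=1-\zeta^\ell+q(\zeta)-q(1)\zeta^\ell .
\]
It vanishes at $\zeta=1$, that is at $z=1$, and $\sum_j|u_j|\le(C\ell)^\ell$.
With $n_1=\lceil26(C\ell)^{2\ell}\rceil$ we get $\|V_P\|_*\le\varepsilon$.
For $c_0$ small, $m\le1/\lambda$ and $|r|^2\le\lambda^2m\le1/4$.

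Consider the map sending $q$ to the truncation of $-\frac12(q^2+V_P)$ to degree less than $\ell$.
It is continuous and preserves the ball $\|q\|_*\le\varepsilon$, so it has a fixed point by Brouwer's theorem.
For this $q$, the polynomial $P^2+V_P-(1-\zeta^\ell)^2$ is divisible by $\zeta^\ell$.
Its norm is at most $8\varepsilon+4\varepsilon^2+\varepsilon\le1$, so it is bounded in modulus by $\zeta^\ell$ on $[0,1]$.
Since $\zeta^\ell\le1-(1-\zeta^\ell)^2\le2\zeta^\ell$, we obtain
\begin{equation}\label{E:flat}
0\le1-\lambda^{-2}\langle r,K(t)r\rangle\le3(1-t/b)^\ell\qquad(0\le t\le b).
\end{equation}
Let $\rho=G^{-1/2}$ and $I=[b(1-\rho),b]\subset[a,b]$, and let $\bar K$ be the average of $K(t)$ over $I$.
We choose the outputs $y=r+\bar Kr$. Then $|y|\le1$.

\emph{Step 2: a spread-out quadrature.}
With probability at least $7/8$, the number $n_2$ of parameters in $I$ is at least $\sqrt G/2$.
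Given which indices these are, their parameters are independent and uniform on $I$.
Let $\mathbf p(t)\in\R^\ell$ list the Legendre polynomials of degree less than $\ell$, orthonormal for the uniform probability on $I$.
Its first entry is $1$, and $|\mathbf p(t)|\le\ell$ on $I$.
The matrix $\Sigma=n_2^{-1}\sum_{t_g\in I}\mathbf p(t_g)\mathbf p(t_g)^\top$ satisfies $\EE\|\Sigma-\mathrm{Id}\|_F^2\le\ell^4/n_2$.
So, with overall probability at least $3/4$, we also have $\|\Sigma-\mathrm{Id}\|\le1/(2\ell)$.
We work on this event.

Set $\theta_g=\langle\mathbf p(t_g),\Sigma^{-1}(1,0,\dots,0)^\top\rangle/n_2$ if $t_g\in I$, and $\theta_g=0$ otherwise.
Then $0\le\theta_g\le2/n_2$.
These weights reproduce the average over $I$ of every polynomial of degree less than $\ell$.
Hence $\sum_g\theta_g=1$, and Taylor's formula gives $\|K_\theta-\bar K\|\le2(b\rho)^\ell/\ell!\le C\rho^\ell$.
The vector $w^\circ=(\theta_gX_g^*r)_g$ thus satisfies
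\begin{equation}\label{E:wcirc}
\|w^\circ\|\le2\lambda G^{-1/4},\qquad|y-Xw^\circ-r|\le C\rho^\ell .
\end{equation}

\emph{Step 3: the iterates stay spread out.}
Let $T$ be the map $w^n\mapsto w^{n+1}$, which is nonexpansive.
By \eqref{E:flat}, $\|X_g^*r\|\le\lambda$ for all $g$, and $\|X_g^*r\|\ge\lambda(1-3\rho^\ell)$ when $t_g\in I$.
So $\mathcal G_{\lambda\tau}(w_g^\circ+\tau X_g^*r)$ equals $w^\circ_g=0$ when $t_g\notin I$, and is within $3\tau\rho^\ell$ of $w_g^\circ$ otherwise.
Moreover $\tau\le\|X\|^{-2}\le2/\lambda^2$.
With \eqref{E:wcirc}, this gives $\|Tw^\circ-w^\circ\|\le C\lambda^{-2}\sqrt G\rho^\ell$.
For $n=\lceil G^{\ell/4}\rceil$, nonexpansiveness and $w^0=0$ yield
\begin{equation}\label{E:l2}
\|w^n\|\le2\|w^\circ\|+n\|Tw^\circ-w^\circ\|\le5\lambda G^{-1/4}.
\end{equation}
On the other hand, $r\in\mathcal C$, and \eqref{E:gap} gives $F(w^\circ)\le\mathcal D(r)+C\rho^\ell$.
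By \eqref{E:gap} and \eqref{E:rate},
\[
\tfrac12|Xw^n-\bar Kr|^2\le F(w^n)-\mathcal D(r)\le e_n+C\rho^\ell\le\lambda^4/32 .
\]
It follows that
\[
\lambda\sum_g\|w_g^n\|\ge\langle r,Xw^n\rangle\ge\langle r,\bar Kr\rangle-\lambda^2/4\ge\lambda^2/4 .
\]
Together with \eqref{E:l2} and the Cauchy--Schwarz inequality, this gives $|\supp(w^n)|\ge\sqrt G/400$.

By Theorem~\ref{T:random}, with probability at least $3/4$ we have $|\supp(\bar w)|\le C\log(1/\lambda)\log(4G)$.
This is less than $\sqrt G/400$ under our assumption on $G$.
Both events hold with probability at least $1/2$, and then $N>n\ge G^{\ell/4}$.\qed

\begin{thebibliography}{99}
\bibitem{BLJ04} F. Bach, G. Lanckriet, and M. Jordan, ``Multiple kernel learning, conic duality, and the SMO algorithm,'' in \emph{Proc. ICML}, 2004.
\bibitem{MP05} C. A. Micchelli and M. Pontil, ``Learning the kernel function via regularization,'' \emph{J. Mach. Learn. Res.}, vol. 6, pp. 1099--1125, 2005.
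\bibitem{MRSVV10} S. Mosci, L. Rosasco, M. Santoro, A. Verri, and S. Villa, ``Solving structured sparsity regularization with proximal methods,'' in \emph{Proc. ECML PKDD}, 2010.
\bibitem{GRV18} G. Garrigos, L. Rosasco, and S. Villa, ``Sparse multiple kernel learning: support identification via mirror stratifiability,'' arXiv:1803.00783, 2018.
\bibitem{LFP17} J. Liang, J. Fadili, and G. Peyr\'e, ``Activity identification and local linear convergence of forward--backward-type methods,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{FMP18} J. Fadili, J. Malick, and G. Peyr\'e, ``Sensitivity analysis for mirror-stratifiable convex functions,'' \emph{SIAM J. Optim.}, vol. 28, 2018.
\bibitem{DLLY26} M. D\'iaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, ``Active set identification and rapid convergence for degenerate primal-dual problems,'' arXiv:2602.10436, 2026.
\bibitem{NSH19} J. Nutini, M. Schmidt, and W. Hare, ``\,`Active-set complexity' of proximal gradient: how long does it take to find the sparsity pattern?'' \emph{Optim. Lett.}, vol. 13, 2019.
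\bibitem{GRV20} G. Garrigos, L. Rosasco, and S. Villa, ``Thresholding gradient methods in Hilbert spaces: support identification and linear convergence,'' \emph{ESAIM: COCV}, vol. 26, art. 28, 2020.
\bibitem{Tse10} P. Tseng, ``Approximation accuracy, gradient methods, and error bound for structured convex optimization,'' \emph{Math. Program.}, vol. 125, 2010.
\bibitem{VDFPD17} S. Vaiter, C. Deledalle, J. Fadili, G. Peyr\'e, and C. Dossal, ``The degrees of freedom of partly smooth regularizers,'' \emph{Ann. Inst. Statist. Math.}, vol. 69, 2017.
\bibitem{AMP05} A. Argyriou, C. A. Micchelli, and M. Pontil, ``Learning convex combinations of continuously parameterized basic kernels,'' in \emph{Proc. COLT}, 2005, pp. 338--352.
\bibitem{ST03} D. Spielman and S.-H. Teng, ``Smoothed analysis of termination of linear programming algorithms,'' \emph{Math. Program.}, vol. 97, 2003.
\bibitem{LS18} Y. Li and Y. Singer, ``The well-tempered lasso,'' in \emph{Proc. ICML}, 2018.
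\bibitem{CC26} D. Cortild and C. Cartis, ``From worst-case to smoothed complexity in continuous optimization,'' arXiv:2611.14282, 2026.
\bibitem{MVV87} K. Mulmuley, U. Vazirani, and V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol. 7, 1987.
\bibitem{PW20} Y. Polyanskiy and Y. Wu, ``Self-regularizing property of nonparametric maximum likelihood estimator in mixture models,'' arXiv:2008.08244, 2020.
\bibitem{Jia26} H. Jiang, ``Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures,'' arXiv:2610.01088, 2026.
\bibitem{BT09} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol. 2, pp. 183--202, 2009.
\end{thebibliography}

\end{document}
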